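# Exact Hessian-Dependent Sample Complexity for Infinitely Smooth and Analytic Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

For a quadratic objective with Hessian $A$ on the unit ball, the optimal simple regret after $T$ noisy evaluations is known to be asymptotic to $(\mathrm{Tr}\,A^{-1/2})^2/(2T)$. We determine the optimal regret, with its exact constant, over nonparametric classes of infinitely smooth objectives, without assuming convexity. At every nondegenerate interior minimum, the local minimax regret is asymptotic to $\mathcal E^2s_T^2/(2T)$. Here $s_T$ is an explicit bandwidth, and $\mathcal E$ is the value of a Hessian-weighted inscribed ellipsoid problem. When the Euclidean bounds on the derivatives grow faster than those of analytic functions, $\mathcal E$ is exactly $\mathrm{Tr}\,A^{-1/2}$. For analytic functions the rate is $(\log T)^2/T$, and $\mathcal E$ also depends on the shape of the domain and on the position of the minimizer. A two-round algorithm attains these constants without knowing the Hessian, for any noise of bounded variance. No algorithm improves on it outside a meagre set of objectives.

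## 1 Introduction

In stochastic zeroth-order optimization, a learner minimizes an unknown function from noisy values. Yu, Wang, Huang, Lei and Lee [1] asked how the cost of this task depends on the geometry of the objective near its optimum. For quadratics on the unit ball with a given Hessian $A$, they showed that the optimal simple regret is asymptotic to $(\mathrm{Tr}\,A^{-1/2})^2/(2T)$. They also attained this up to a constant factor without knowing $A$.

Quadratics serve there as a local model for general smooth objectives. Their algorithms, however, sample far from the optimum, so they need the model to be exact on the whole domain. This leaves two questions.

- What is the exact Hessian-dependent regret when the objective is merely very smooth, for example analytic, and possibly non-convex?
- Can one algorithm attain it, constant included, for all objectives and Hessians at once?

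We answer both questions for objectives with a nondegenerate interior minimum. The optimal regret is asymptotic to
$$
\frac{s_T^2}{2T}\Big(\max\big\{\mathrm{Tr}(A^{-1/2}U):\ U\mathcal B\subseteq\Sigma\big\}\Big)^2 ,
$$
where $\mathcal B$ is the unit ball. Informally, $s_T\Sigma$ is the set of frequencies at which a perturbation of amplitude $T^{-1/2}$ can oscillate near the minimizer while staying in the function class.

The formula has a transition at analyticity. In larger classes, such as the Gevrey classes, $\Sigma$ is a fixed norm ball, and the trace formula of [1] holds exactly in the Euclidean case. In analytic classes, distant values constrain the local behavior of the objective, and $\Sigma$ depends on the whole domain.

**Related works on finite smoothness.** For strongly convex objectives with smoothness of order $\beta$, the optimal rate is $T^{-(\beta-1)/\beta}$ [4]. Its dependence on the dimension is studied in [2, 5, 6]. Hong, Lee and Yu [3] recently found the Hessian-dependent rate under a Lipschitz Hessian, up to universal constants, and named the removal of strong convexity as an open direction. Local minimax rates for Hölder classes appear in [7], and two-stage designs for locating a maximum appear in [8].

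**Related works on infinite smoothness.** Fabian [9] let the size of a difference scheme grow with $T$ and obtained squared error $o(T^{-1}\log^3T)$ for a class of smooth functions. Bach and Perchet [10] also let the order grow, recovering first-order rates up to logarithms. We know of no earlier exact constant for optimization over the classes considered here. Exact constants are known for passive estimation of analytic functions [11], where the design is fixed. In the analytic case, the support function of $\Sigma$ is a holomorphic counterpart of the Baran metric for polynomials [12].

## 2 Problem Formulation and Main Results

Fix a dimension $d$ and a convex body $K\subset\mathbb R^d$. Let $\mathcal B$ be the closed Euclidean unit ball, and let $K_r=\{x:x+r\mathcal B\subseteq K\}$. We write $\|g\|_S=\sup_S|g|$ and $\operatorname{sinc}u=(\sin u)/u$. All $C^k$ norms are taken on $K$.

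At each time $t<T$, an adaptive and possibly randomized algorithm picks $x_t\in K$ and observes
$$y_t=f(x_t)+w_t .$$
Given the past and $x_t$, the noise $w_t$ has mean zero and variance at most one. The algorithm returns $x_T\in K$, and its simple regret is $r_T(f)=\mathbb E f(x_T)-\min_Kf$.

The objective lies in a Banach space $\mathcal H$ of one of two types. Each type comes with a *bandwidth* $s_T$ and a *frequency body* $\Sigma(x)$ at each interior point $x$ of $K$.

**(S) Infinitely smooth classes.** Fix a norm $\|\cdot\|_\circ$ on $\mathbb R^d$. Fix positive numbers $M_0=1,M_1,M_2,\dots$ such that $M_k^{1/k}$ is nondecreasing and $M_k^{1/k}/k\to\infty$. The space $\mathcal H$ consists of the real $f\in C^\infty(K)$ with
$$
\|f\|_{\mathcal H}=\sup_{k\ge0}\ \sup_{\|v\|_\circ\le1}\frac{\|\partial_v^kf\|_K}{M_k}<\infty .
$$
We set
$$
s_T=\min_{k\ge1}\big(M_k\sqrt T\big)^{1/k},\qquad \Sigma(x)=\{\xi:\ \xi\cdot v\le\|v\|_\circ\text{ for all }v\}.
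$$

**(A) Analytic classes.** Fix a bounded open convex set $\Omega\subset\mathbb C^d$ that contains $K$ and is invariant under conjugation. The space $\mathcal H$ consists of the bounded holomorphic functions on $\Omega$ that are real on $K$, with $\|f\|_{\mathcal H}=\|f\|_\Omega$. Every function that is real-analytic near $K$ belongs to such a space. We set $s_T=\frac12\log T$. For real $n>0$, let
$$
\mathcal P_n=\{g:\Omega\to\mathbb C\text{ holomorphic}:\ \|g\|_K\le1,\ \|g\|_\Omega\le e^n\}.
$$
The frequency body records how these functions can oscillate at a point where they peak:
$$
\Sigma(x)=\text{closure of }\{\xi\in\mathbb R^d:\ g(x)=1\text{ and }\nabla g(x)=-in\xi\text{ for some }n>0,\ g\in\mathcal P_n\}.\tag{1}
$$

In both cases $\Sigma(x)$ is a symmetric convex body that depends continuously on $x$ (Proposition B.1). Its support function is denoted by $h(x,v)=\max_{\xi\in\Sigma(x)}\xi\cdot v$. In both cases we also have
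$$
\|f\|_{C^3}\le C\|f\|_{\mathcal H},\qquad c\log T\le s_T=T^{o(1)} .\tag{2}
$$
In case (S), the lower bound on $s_T$ follows from $M_k^{1/k}\ge ck$ and $kT^{1/(2k)}\ge\frac12\log T$. The upper bound follows by fixing an arbitrarily large $k$.

We call $f$ *regular* if it has a unique minimizer $x_f$ on $K$, this point is interior, and $\nabla^2f(x_f)$ is positive definite. Regular functions form an open subset of $\mathcal H$ (Proposition A.1). They may have many other local minima. Define
$$
\mathcal E(x,A)=\max\{\mathrm{Tr}(A^{-1/2}U):\ U\in\mathbb R^{d\times d},\ U\mathcal B\subseteq\Sigma(x)\},\qquad \mathcal E(f)=\mathcal E\big(x_f,\nabla^2f(x_f)\big).\tag{3}
$$
We study the local minimax regret, in which the algorithm may depend on $f_0$ and $\delta$:
$$
\mathfrak R(T;f_0,\delta)=\inf_{\mathcal A}\ \sup_{\|f-f_0\|_{\mathcal H}\le\delta}r_T(f).
$$

**Theorem 2.1.** *Let $\mathcal H$ be of type (S) or (A), and let $f_0\in\mathcal H$ be regular. Then*
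$$
\lim_{\delta\to0}\limsup_{T\to\infty}\ \mathfrak R(T;f_0,\delta)\cdot\frac{T}{s_T^2}\le\frac12\mathcal E(f_0)^2 .
$$
*If the noise is i.i.d. standard Gaussian, then for every $\delta>0$,*
$$
\liminf_{T\to\infty}\ \mathfrak R(T;f_0,\delta)\cdot\frac{T}{s_T^2}\ge\frac12\mathcal E(f_0)^2 .
$$

The proof is in Section 3. The next result, proved in Appendix C, evaluates the constant in standard cases. For $\rho>1$, let $D_\rho=\{\cos\zeta:|\operatorname{Im}\zeta|<\log\rho\}$ be the open Bernstein ellipse.

**Corollary 2.2.** *The constant $\mathcal E(x,A)$ takes the following values.*

| Class | $\mathcal E(x,A)$ |
|---|---|
| (S), Euclidean norm, any $K$ | $\mathrm{Tr}\,A^{-1/2}$ |
| (S), $\ell_1$ norm, any $K$ | $\sum_j\sqrt{(A^{-1})_{jj}}$ |
| (A), $K=\mathcal B$, $\Omega=\{z: y\cdot z\in D_\rho\text{ for all }y\in\mathcal B\}$ | $\mathrm{Tr}\big[(A(I-xx^\top))^{-1/2}\big]/\log\rho$ |
| (A), $K=[-1,1]^d$, $\Omega=\prod_jD_{\rho_j}$, $A$ diagonal | $\big(\sum_j[A_{jj}(1-x_j^2)\log^2\rho_j]^{-1}\big)^{1/2}$ |

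*For the Gevrey class $M_k=(k!)^\alpha$ with $\alpha>1$, we have $s_T\sim(\log T/(2\alpha))^\alpha$.*

For example, the optimal regret over a Euclidean Gevrey class is asymptotic to
$$\frac{(\mathrm{Tr}\,A^{-1/2})^2}{2T}\Big(\frac{\log T}{2\alpha}\Big)^{2\alpha}.$$

Our second theorem shows that knowledge of $f_0$ is unnecessary. It is proved in Section 4.

**Theorem 2.3.** *There is an algorithm that depends only on $K$, $\mathcal H$ and $T$, uses two rounds of queries, and has the following property. For every regular $f_0\in\mathcal H$ and all sufficiently small $\delta>0$,*
$$
\limsup_{T\to\infty}\ \sup_{\|f-f_0\|_{\mathcal H}\le\delta}\Big(r_T(f)\cdot\frac T{s_T^2}-\frac12\mathcal E(f)^2\Big)\le0 .
$$

Finally, the constant is optimal at generic individual objectives, and the second round cannot be dropped in general. Both statements are proved in Appendix D.

**Theorem 2.4.** *Assume i.i.d. standard Gaussian noise.*

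1. *For any sequence of algorithms indexed by $T$, the regular functions $f$ with $\limsup_T r_T(f)\,T/s_T^2<\frac12\mathcal E(f)^2$ form a meagre subset of $\mathcal H$.*
2. *In case (A), suppose that all queries are chosen before any observation is made. Then the worst-case regret over any ball about a regular function is at least $c(\log T)^{d+2}/T$ for large $T$, where $c>0$ depends on the ball.*

**Remark 2.5.** If $f_0$ is strongly convex, so is every function near it. Convexity therefore does not improve the constant. All results are asymptotic in $T$ with $d$ fixed. The first round searches a net of $K$, and we make no claim of computational efficiency. Boundary minimizers and singular Hessians are not covered.

We use three classical inequalities.

- **Bernstein** [13]. If $\varphi$ is entire of exponential type at most $b$ and bounded on $\mathbb R$, then $|\varphi(\zeta)|\le e^{b|\operatorname{Im}\zeta|}\|\varphi\|_{\mathbb R}$ and $\|\varphi'\|_{\mathbb R}\le b\|\varphi\|_{\mathbb R}$.
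- **Favard–Akhiezer–Krein** [14]. Let $\varphi\in C^k(\mathbb R)$ have compact support, and let $b>0$. There is an entire $\varphi_b$ of exponential type at most $b$ with $\|\varphi-\varphi_b\|_{\mathbb R}\le\frac\pi2b^{-k}\|\varphi^{(k)}\|_{\mathbb R}$.
- **Markov** [15]. A real polynomial $p$ of degree at most $k$ satisfies $\sup_S\|\nabla p\|\le4k^2\|p\|_S/\mathrm{width}(S)$ on any convex body $S$, where $\mathrm{width}(S)$ is the minimal width.

## 3 Proof of Theorem 2.1

The upper bound follows from Theorem 2.3 and the continuity of $\mathcal E(f)$. For the lower bound we follow the energy allocation argument of [1]. We build $d$ perturbations such that one query gives at most one unit of information about all of them together, and then apply a Bayesian Cramér–Rao bound. In [1] the perturbations are affine. Here they must be as steep at the minimizer as the class allows.

Write $x_0=x_{f_0}$ and $A=\nabla^2f_0(x_0)$, and let $U$ attain the maximum in (3).

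**Proposition 3.1.** *For every $\kappa\in(0,1)$ there are maps $G_T:K\to\mathbb R^d$, whose components lie in $\mathcal H$ and have norm $o(\sqrt T)$, such that*
$$
\sup_{x\in K}\|G_T(x)\|\le1,\qquad DG_T(x_0)/s_T\to\kappa U^\top .
$$

### 3.1 Hard Instances for Infinitely Smooth Classes

Both constructions start from the radial wave
$$F(u)=u\operatorname{sinc}\|u\|,\qquad u\in\mathbb R^d.$$
It satisfies $\|F(u)\|\le1$ and $DF(0)=I$. It extends to the entire map $u\operatorname{sinc}\sqrt{u\cdot u}$, where the dot product is bilinear. Since $|\operatorname{Im}\sqrt{u\cdot u}|\le\|\operatorname{Im}u\|$, we have
$$
|\operatorname{sinc}\sqrt{u\cdot u}|\le e^{\|\operatorname{Im}u\|},\qquad u\in\mathbb C^d.\tag{4}
$$

In case (S), take $G_T(x)=F(\kappa s_TU^\top(x-x_0))$. Only the norm bound needs proof. If $\|v\|_\circ\le1$, then $\|U^\top v\|\le1$, because $U\mathcal B\subseteq\Sigma(x_0)$. Along a line in direction $v$, each component of $G_T$ is thus bounded by one and has exponential type at most $\kappa s_T$. By Bernstein's inequality, its norm is at most $\sup_k(\kappa s_T)^k/M_k$.

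For any fixed $k_0$, the terms with $k\le k_0$ are $T^{o(1)}$ by (2). The other terms are at most $\kappa^{k_0}\sqrt T$ by the definition of $s_T$. Hence the norm is $o(\sqrt T)$.

### 3.2 Hard Instances for Analytic Classes

In case (A) this choice can be too large on $\Omega$, because the frequencies in $\Sigma(x_0)$ need not be realized by plane waves. We approximate $F$ by finitely many plane waves, replace each by a function from (1), and localize the result.

**A trigonometric approximation.** We use Levitan's periodization [14]. Let $\chi(u)=\prod_j\operatorname{sinc}^2(\pi u_j)$, so that $\sum_{p\in\mathbb Z^d}\chi(u+p)=1$. For $L>0$ put
$$
Q_0(u)=\sum_{p\in\mathbb Z^d}F(u+Lp)\,\chi(u/L+p).
$$
This is an average of values of $F$, so $\|Q_0(u)\|\le1$. Moreover, $\|Q_0(u)-F(u)\|\le2(1-\chi(u/L))=O(\|u\|^2)$, so $DQ_0(0)=I$.

By (4) and the Paley–Wiener–Schwartz theorem, the Fourier transform of $F$ is supported in $\mathcal B$. The transform of the integrable map $F(u)\chi(u/L)$ is therefore supported in $(1+2\pi\sqrt d/L)\mathcal B$. Its periodization $Q_0$ is thus a trigonometric polynomial with frequencies in that ball. For $L$ large, the map $Q(u)=Q_0(\kappa u)$ satisfies
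$$
Q(u)=\sum_{j=1}^Jq_je^{-i\omega_j\cdot u},\qquad\omega_j\in\mathcal B,\quad q_j\in\mathbb C^d,\qquad\sup_{\mathbb R^d}\|Q\|\le1,\qquad DQ(0)=\kappa I .
$$

**Replacing the plane waves.** For each $\xi\in\Sigma(x_0)$ there are functions $g_n\in\mathcal P_n$ with
$$g_n(x_0+u/n)\to e^{-i\xi\cdot u}\quad\text{locally uniformly in }u\in\mathbb C^d\text{ as }n\to\infty.$$
If $\xi$ is realized in (1) by $g\in\mathcal P_{n_0}$, take $g_n=g^{\lfloor n/n_0\rfloor}$. A diagonal argument extends this to the closure. Let $g_{j,n}$ be such a family for $\xi=U\omega_j\in\Sigma(x_0)$.

**Localization.** Let $W=\sup_{z\in\Omega}\|\operatorname{Im}z\|$, and fix $\epsilon>0$ with $\kappa(1+\epsilon W)<1$. Define
$$
H_n(z)=\operatorname{sinc}\Big(\epsilon n\sqrt{(z-x_0)\cdot(z-x_0)}\Big)\sum_{j}q_j\,g_{j,n}(z),\qquad C_Q=\sum_j\|q_j\| .
$$
By (4), $\|H_n\|\le C_Qe^{n(1+\epsilon W)}$ on $\Omega$. At points of $K$ with $\|x-x_0\|\ge C_Q/(\epsilon n)$, the sinc factor has modulus at most $1/C_Q$, so $\|H_n(x)\|\le1$. Near $x_0$ we have, locally uniformly in $u$,
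$$H_n(x_0+u/n)\to\operatorname{sinc}(\epsilon\sqrt{u\cdot u})\,Q(U^\top u).$$
It follows that $\sup_K\|H_n\|\le1+o(1)$ and $DH_n(x_0)/n\to\kappa U^\top$.

Take $n=\kappa s_T$, and let $G_T$ be $\frac12\big(H_n(z)+\overline{H_n(\bar z)}\big)$ divided by $\max\{1,\sup_K\|H_n\|\}$. Its components are real on $K$ and have norm $O(T^{\kappa(1+\epsilon W)/2})=o(\sqrt T)$. Also $DG_T(x_0)/s_T\to\kappa^2U^\top$. As $\kappa$ is arbitrary, Proposition 3.1 is proved. $\square$

### 3.3 The Lower Bound with the Exact Constant

Fix $\kappa\in(0,1)$ and $L>0$. Consider the objectives
$$f_\theta=f_0+T^{-1/2}\,\theta\cdot G_T,\qquad\theta\in[-L,L]^d .$$
All $o(1)$ terms below are uniform in $\theta$ and in the algorithm. Since $\|f_\theta-f_0\|_{\mathcal H}=o(1)$, these objectives eventually lie in the $\delta$-ball about $f_0$. By Proposition A.1, their minimizers $x_\theta$ tend to $x_0$. Thus
$$0=\nabla f_\theta(x_\theta)=T^{-1/2}DG_T(x_0)^\top\theta+(A+o(1))(x_\theta-x_0).$$
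In terms of
$$Z(x)=-\frac{\sqrt T}{s_T}A^{1/2}(x-x_0),\qquad\Gamma=\kappa A^{-1/2}U,$$
this says that $Z(x_\theta)=\Gamma\theta+o(1)$.

**Reduction to estimation.** Choose $R$ such that $R\mathcal B$ contains every $\Gamma\theta$, and let $\hat Z$ be the projection of $Z(x_T)$ onto $R\mathcal B$. We claim that
$$
\frac T{s_T^2}\big(f_\theta(x_T)-f_\theta(x_\theta)\big)\ge\frac12\|\hat Z-\Gamma\theta\|^2-o(1).\tag{5}
$$
This is clear if the left side exceeds $2R^2$. Otherwise, the quadratic growth in Proposition A.1 gives $\|x_T-x_\theta\|=O(s_T/\sqrt T)$. By Taylor's theorem, the left side then equals $\frac12\|Z(x_T)-\Gamma\theta\|^2+o(1)$. Projection does not increase the distance to $\Gamma\theta$, which proves (5).

**The information bound.** We use the van Trees argument [16]. Draw $\theta$ from the density $p(\theta)=\prod_jL^{-1}\cos^2(\pi\theta_j/(2L))$. The gradient in $\theta$ of the joint log-density of $\theta$ and the data is
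$$S=\nabla\log p(\theta)+T^{-1/2}\sum_{t<T}w_t\,G_T(x_t).$$
Its terms are orthogonal in $L^2$, and $\|G_T(x_t)\|\le1$. Hence $\mathbb E\|S\|^2\le1+d\pi^2/L^2$.

The density $p$ vanishes on the boundary of the cube, so integration by parts in $\theta$ gives
$$\mathbb E[(\hat Z-\Gamma\theta)\cdot S]=\mathrm{Tr}\,\Gamma=\kappa\,\mathcal E(f_0).$$
By the Cauchy–Schwarz inequality and (5), every algorithm satisfies
$$
\frac T{s_T^2}\,\mathbb E_\theta\,r_T(f_\theta)\ge\frac{\kappa^2\,\mathcal E(f_0)^2}{2(1+d\pi^2/L^2)}-o(1).
$$
Let $T\to\infty$, and then let $L\to\infty$ and $\kappa\to1$. This proves the lower bound. $\square$

## 4 Proof of Theorem 2.3

A global fit of $f$ has regret $s_T^{O(1)}/T$, which loses powers of the bandwidth. A purely local difference formula ignores the distant values that determine $\Sigma(x)$ in case (A). The algorithm therefore combines the two.

The first round uses $o(T)$ samples to compute a global fit $\hat f$. The second round differentiates the residual $f-\hat f$ at the minimizer of $\hat f$ and takes one Newton step. Because the residual is small on all of $K$, it behaves locally like a function with frequencies in $s_T\Sigma(x)$.

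In this section $T$ is large, and
$$s=s_T,\qquad\eta=s^{2d+9}/\sqrt T .$$
In case (S), let $k$ attain the minimum defining $s$, and put $\mu=M_k^{1/k}$, so that $\mu^k=s^k/\sqrt T$. Since $s=T^{o(1)}$, we have $k\to\infty$. Hence $k/\mu\to0$ and $k=o(s)$. In case (A), let $k=\lceil s\rceil$.

### 4.1 Initial Global Fit

Let $\mathcal N\subset K$ be an $s^{-4}$-net of size $O(s^{4d})$. We estimate $f$ on $\mathcal N$ by the median of means [17]. At each point, take $n_0=\lceil24\log T\rceil$ blocks of $n_1=\lfloor T/(n_0|\mathcal N|\log T)\rfloor$ samples. Round the median of the block means to a multiple of $1/T$.

Consider the functions in $\mathcal H$ that match these estimates on $\mathcal N$ to within $s^{2d+2}/\sqrt T$. There is at least one, by polynomial interpolation. Let $\hat f$ be one whose norm is within $1$ of the infimum. The rounded data take countably many values, so this choice and all choices based on it are measurable.

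**Proposition 4.1.** *Fix $C_0$. For large $T$ and every $f$ with $\|f\|_{\mathcal H}\le C_0$, with probability at least $1-T^{-2}$,*
$$\|f-\hat f\|_{\mathcal H}\le2C_0+1,\qquad\|f-\hat f\|_{C^2}\le\eta .$$

*Proof.* Given the past, a block mean has error above $2/\sqrt{n_1}$ with probability at most $1/4$. By the Azuma–Hoeffding inequality, the median does so with probability at most $e^{-n_0/8}\le T^{-3}$. Also $2/\sqrt{n_1}=O(s^{2d+1}/\sqrt T)$ by (2). So with probability at least $1-T^{-2}$, the function $f$ is itself a candidate for $\hat f$. On this event, $g=f-\hat f$ satisfies
$$\|g\|_{\mathcal H}\le2C_0+1,\qquad\|g\|_{\mathcal N}\le2s^{2d+2}/\sqrt T.$$

For every Euclidean unit vector $v$ and large $T$,
$$\|\partial_v^kg\|_K/k!\le\|g\|_{\mathcal H}\,s^k/\sqrt T.\tag{6}$$
In case (S), this holds because $M_k=s^k/\sqrt T$ and $\|v\|_\circ^k\le k!$. In case (A), Cauchy's estimate bounds the left side by $C^k\|g\|_{\mathcal H}$, and $C^k\le(s/e)^k\le s^k/\sqrt T$.

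Fix $x\in K$ and let $S=x+(K-x)/(s\operatorname{diam}K)$. This is a convex subset of $K$ with diameter $1/s$, and it contains a ball of radius $c/s$. Let $p$ be the Taylor polynomial of $g$ at $x$ of degree $k-1$. By (6), $\|g-p\|_S\le\|g\|_{\mathcal H}/\sqrt T$.

Every point of $S$ is within $O(s^{-4})$ of $\mathcal N\cap S$. To see this, move the point a fraction $s^{-3}/c$ of the way to the center of the inscribed ball. The ball of radius $s^{-4}$ about the new point lies in $S$ and meets $\mathcal N$.

Markov's inequality gives $\sup_S\|\nabla p\|\le Cs^3\|p\|_S$. Therefore $\|p\|_S\le2\|p\|_{\mathcal N\cap S}=O(s^{2d+2}/\sqrt T)$. The derivatives of $g$ and $p$ of order at most two agree at $x$. Applying Markov's inequality at most twice bounds them by $O(s^{2d+8}/\sqrt T)$, which is at most $\eta$. $\square$

### 4.2 A Sharp Differentiation Formula

Let $\gamma=s^{-1/10}$ in case (A), and $\gamma=s^{-1/10}+k^{-1/2}+(k/\mu)^{1/2}$ in case (S). In both cases $\gamma\to0$. Put $\sigma=(1+3\gamma)s$ and $m=\lceil\sqrt s\rceil$. For large $T$,
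$$(1-\gamma)\sigma\ge(1+\gamma)s.\tag{7}$$
For $-m\le l<m$, define nodes and weights
$$
u_l=\pi\big(l+\tfrac12\big),\qquad c_l=\frac{(-1)^l}{u_l^2}\exp\Big(-\frac{\gamma u_l^2}{2\pi m}\Big).
$$
Since $\sum_{l\in\mathbb Z}u_l^{-2}=1$, we have $\sum_l|c_l|\le1$. This is the Riesz–Boas interpolation formula [13], truncated with a Gaussian multiplier as in sampling theory [18].

**Proposition 4.2.** *Let $\psi$ be holomorphic near the square $|\operatorname{Re}u|,|\operatorname{Im}u|\le\pi m$, with $|\psi(u)|\le e^{(1-\gamma)|\operatorname{Im}u|}$ on the square. Then*
$$\Big|\psi'(0)-\sum_lc_l\psi(u_l)\Big|\le2e^{-\gamma\pi m/2}.$$

*Proof.* Let $R=\pi m$, and integrate $\psi(u)e^{-\gamma u^2/(2R)}/(u^2\cos u)$ around the square. The residue at $0$ is $\psi'(0)$, and the residue at $u_l$ is $-c_l\psi(u_l)$.

On the horizontal sides, $|\cos u|\ge e^R/3$ and the multiplier has modulus at most $e^{\gamma R/2}$. On the vertical sides $u=\pm R+iy$, we have $|\cos u|\ge e^{|y|}/2$, and the multiplier has modulus $e^{-\gamma R/2+\gamma y^2/(2R)}$. The integrand is thus at most $3e^{-\gamma R/2}/R^2$ in modulus. The perimeter is $8R$, and the claim follows. $\square$

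In case (A), the hypothesis is supplied by the following growth bound, proved in Appendix B. It shows that the peak functions in (1) control all of $\mathcal P_n$, which is why the upper and lower bounds meet.

**Proposition 4.3.** *In case (A), for each $r>0$ there are $C,t_0>0$ with the following property. For all $n>0$, $g\in\mathcal P_n$, $x\in K_r$, real $v$ with $h(x,v)=1$, and complex $\zeta$ with $|\zeta|\le t_0$,*
$$|g(x+\zeta v)|\le\exp\big((1+C|\zeta|^{1/4})\,n\,|\operatorname{Im}\zeta|\big).$$

**Proposition 4.4.** *Fix $r,C_0>0$. In both cases,*
$$
\partial_vg(x)-\sigma\sum_lc_l\,g(x+u_lv/\sigma)=o(s/\sqrt T),
$$
*uniformly over $x\in K_r$, real $v$ with $h(x,v)=1$, and $g\in\mathcal H$ with $\|g\|_{\mathcal H}\le C_0$ and $\|g\|_K\le\eta$.*

*Proof.* The sample points are within $O(s^{-1/2})$ of $x$, so they lie in $K$. Since $\gamma m\ge s^{2/5}$,
$$\sigma\eta\,e^{-\gamma\pi m/2}=o(s/\sqrt T).\tag{8}$$

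*Case (A).* We have $\|g\|_\Omega\le C_0\le\eta e^s$, so $g/\eta\in\mathcal P_s$. Let $\psi(u)=g(x+uv/\sigma)/\eta$. By Proposition 4.3 and (7), on the square we have
$$\log|\psi(u)|\le(1+O(s^{-1/8}))\frac s\sigma|\operatorname{Im}u|\le(1-\gamma)|\operatorname{Im}u| .$$
Proposition 4.2 and (8) give the claim.

*Case (S).* Choose $a>0$, independent of $x$ and $v$, such that $x+tv\in K$ for $|t|\le a$. We use a standard cutoff adapted to the order $k$ [19]. Let $\chi$ be the convolution of the indicator of $[-3a/4,3a/4]$ with $k+1$ centered uniform densities of width $a/(2k+2)$. Then $\chi\in C^k$ takes values in $[0,1]$, equals one on $[-a/2,a/2]$, and vanishes outside $[-a,a]$. Also $\|\chi^{(j)}\|_{\mathbb R}\le(Ck)^j$ for $j\le k$.

Let $\varphi(t)=\chi(t)g(x+tv)$, extended by zero. Since $M_j\le\mu^j$ for $j\le k$, Leibniz's rule gives $\|\varphi^{(k)}\|_{\mathbb R}\le C_0(\mu+Ck)^k$. Put $b=(1-\gamma)\sigma$. Using (7), $k/\mu\le\gamma^2$ and $\gamma k\ge\sqrt k$, we get
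$$
\varepsilon_T:=\frac{\|\varphi^{(k)}\|_{\mathbb R}}{b^k}\le\frac{C_0}{\sqrt T}\Big(\frac{1+C\gamma^2}{1+\gamma}\Big)^k=o(T^{-1/2}).
$$

The Favard–Akhiezer–Krein approximant satisfies $\|\varphi-\varphi_b\|_{\mathbb R}\le\frac\pi2\varepsilon_T$. Write $\varphi-\varphi_b=\sum_{j\ge0}(\varphi_{2^{j+1}b}-\varphi_{2^jb})$ and apply Bernstein's inequality to each term. This gives
$$\|\varphi'-\varphi_b'\|_{\mathbb R}\le\sum_{j\ge0}2^{j+1}b\cdot\pi2^{-jk}\varepsilon_T\le4\pi b\,\varepsilon_T .$$
Replacing $\varphi$ by $\varphi_b$ therefore changes the error of the formula by $o(s/\sqrt T)$.

Finally, $\|\varphi_b\|_{\mathbb R}\le2\eta$. By Bernstein's growth bound, $\psi(u)=\varphi_b(u/\sigma)/(2\eta)$ satisfies the hypothesis of Proposition 4.2. The claim follows from (8). $\square$

### 4.3 Energy Allocation and the Newton Step

The sampling directions come from the dual of (3). This duality is of the same kind as Elfving's theorem in optimal design [20].

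**Proposition 4.5.** *For every interior $x$ and positive definite $A$, there is a decomposition with at most $d^2+1$ terms such that*
$$A^{-1/2}=\sum_ja_jv_j^\top,\qquad a_j\ne0,\qquad h(x,v_j)=1,\qquad\sum_j\|a_j\|=\mathcal E(x,A).$$

*Proof.* The convex hull of $\{av^\top:\|a\|=1,\ h(x,v)=1\}$ is the unit ball of a norm on $d\times d$ matrices. Consider the pairing $\langle X,U\rangle=\mathrm{Tr}(XU)$. A matrix $U$ lies in the dual unit ball exactly when $v^\top Ua\le h(x,v)$ for all $v$ and all unit $a$. This is the condition $U\mathcal B\subseteq\Sigma(x)$. So the norm of $A^{-1/2}$ is $\mathcal E(x,A)$, and Carathéodory's theorem gives the decomposition. $\square$

When $\Sigma(x)=\mathcal B$, the $v_j$ can be taken to be eigenvectors of $A$. Step 4 below then reduces to the allocation of [1].

---

**Algorithm 1**

1. Compute $\hat f$ as in Section 4.1.
2. Let $\hat x$ minimize $\hat f$ on $K$. Put $\hat A=\nabla^2\hat f(\hat x)$ and $\hat{\mathcal E}=\mathcal E(\hat x,\hat A)$.
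3. Write $\hat A^{-1/2}=\sum_ja_jv_j^\top$ as in Proposition 4.5, at the point $\hat x$.
4. Let $T_1=T(1-2/\log T)$. Sample each point $x_{jl}=\hat x+u_lv_j/\sigma$ exactly $t_{jl}=\lceil T_1|c_l|\,\|a_j\|/\hat{\mathcal E}\rceil$ times. Let $\bar y_{jl}$ be the sample mean.
5. Compute $\Delta=\sigma\sum_{j,l}c_l\big(\bar y_{jl}-\hat f(x_{jl})\big)a_j$. Let $\bar\Delta$ be its projection onto $T^{-1/4}\mathcal B$.
6. Return $x_T=\hat x-\hat A^{-1/2}\bar\Delta$.

If a step is undefined, leaves $K$ or exceeds the budget, return a fixed point of $K$.

---

The number of samples is at most $T/\log T+T_1+2m(d^2+1)$, which is less than $T$ for large $T$.

### 4.4 Regret Analysis

Take $\delta$ so small that $\|f-f_0\|_{\mathcal H}\le\delta$ implies $\|f-f_0\|_{C^2}\le\delta_0/2$, with $\delta_0$ from Proposition A.1. All estimates below are uniform over such $f$.

The regret is bounded, so the failure event of Proposition 4.1 contributes $O(T^{-2})$. We condition on a first round for which that proposition holds, and write $g=f-\hat f$.

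Proposition A.1 applies to both $f$ and $\hat f$. Thus $\hat x\in K_r$, $\hat A\succeq cI$ and $\|\hat x-x_f\|=O(\eta)$. Since $f$ is bounded in $C^3$,
$$
\hat A=\nabla^2f(x_f)+O(\eta),\qquad\nabla f(\hat x)=\hat A(\hat x-x_f)+O(\eta^2),\qquad\hat{\mathcal E}=\mathcal E(f)+o(1).\tag{9}
$$
Let $\Delta^*=\hat A^{1/2}(\hat x-x_f)$. This is the value of $\bar\Delta$ for which the algorithm would return $x_f$.

**Bias.** Since $\nabla\hat f(\hat x)=0$, we have $\nabla g(\hat x)=\nabla f(\hat x)$. By Proposition 4.4,
$$
\mathbb E\Delta=\sum_ja_j\,\partial_{v_j}g(\hat x)+o(s/\sqrt T)=\hat A^{-1/2}\nabla f(\hat x)+o(s/\sqrt T).
$$
By (9) and $\eta^2=o(T^{-1/2})$, this equals $\Delta^*+o(s/\sqrt T)$.

**Variance.** Given the first round, the second-round design is fixed and its noises are uncorrelated. Hence
$$
\mathbb E\|\Delta-\mathbb E\Delta\|^2\le\sigma^2\sum_{j,l}\frac{c_l^2\|a_j\|^2}{t_{jl}}\le\frac{\sigma^2\hat{\mathcal E}}{T_1}\sum_{j,l}|c_l|\,\|a_j\|\le\frac{\sigma^2\hat{\mathcal E}^2}{T_1}.
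$$
Since $\sigma\sim s$ and $T_1\sim T$, we obtain
$$\mathbb E\|\Delta-\Delta^*\|^2\le\big(\mathcal E(f)^2+o(1)\big)s^2/T.\tag{10}$$

**Conclusion.** We have $\|\Delta^*\|=O(\eta)\le T^{-1/4}$, so $\|\bar\Delta-\Delta^*\|\le\|\Delta-\Delta^*\|$. The projection also ensures that $\|x_T-x_f\|=O(T^{-1/4})$ for every noise realization. In particular, $x_T\in K$. Since $\hat A^{1/2}(x_T-x_f)=\Delta^*-\bar\Delta$, Taylor's theorem and (9) give
$$f(x_T)-f(x_f)\le\big(\tfrac12+o(1)\big)\|\Delta-\Delta^*\|^2,$$
with a deterministic $o(1)$. Taking expectations and using (10) proves Theorem 2.3. $\square$

## Appendix A. Stability of Regular Minimizers

**Proposition A.1.** *Let $f_0$ be regular. There are $r,c,\delta_0>0$ such that every $f$ with $\|f-f_0\|_{C^2}\le\delta_0$ is regular and satisfies*
$$x_f\in K_r,\qquad\nabla^2f(x_f)\succeq cI,\qquad f(x)-f(x_f)\ge c\|x-x_f\|^2\quad(x\in K).$$
*Any two such functions $f,\tilde f$ satisfy $\|x_f-x_{\tilde f}\|\le\|f-\tilde f\|_{C^2}/c$.*

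*Proof.* Let $x_0=x_{f_0}$. Choose $r,\lambda>0$ such that $x_0\in K_{2r}$ and $\nabla^2f_0\succeq2\lambda I$ on $x_0+2r\mathcal B$. Choose $\delta_0\le\lambda$ such that $f_0\ge f_0(x_0)+3\delta_0$ outside $x_0+r\mathcal B$.

Then $f$ is $\lambda$-strongly convex on $x_0+2r\mathcal B$. Outside $x_0+r\mathcal B$, it exceeds its minimum by at least $\delta_0$. As $K$ is bounded, this gives regularity and the three displayed properties. Strong convexity also gives
$$\lambda\|x_f-x_{\tilde f}\|\le\|\nabla f(x_{\tilde f})\|\le\|f-\tilde f\|_{C^2}.\qquad\square$$

## Appendix B. The Frequency Body of an Analytic Class

We work in case (A). Decreasing $r$ enlarges $K_r$. We may therefore assume that $r\le1$, and that $\Omega$ contains the closed complex ball of radius $r$ about each point of $K$. Recall that $W=\sup_\Omega\|\operatorname{Im}z\|$, and note that $\mathcal P_n\mathcal P_{n'}\subseteq\mathcal P_{n+n'}$.

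We first record a crude growth bound. For $0<a\le r$, $y\in K_a$, a real unit vector $v$, and $g\in\mathcal P_n$,
$$\log|g(y+i\tau v)|\le2n\tau/a,\qquad0\le\tau\le a.\tag{11}$$
Indeed, $\log|g(y+\zeta v)|$ is subharmonic on the upper half-disc of radius $a$. It is at most $0$ on the diameter and at most $n$ on the arc. The harmonic measure of the arc at $i\tau$ is $\frac4\pi\arctan(\tau/a)\le2\tau/a$.

**Proposition B.1.** *For $x\in K_r$, the set $\Sigma(x)$ is convex and symmetric, and $W^{-1}\mathcal B\subseteq\Sigma(x)\subseteq(2/r)\mathcal B$. If $\|x'-x\|<r$, then*
$$(1-\|x'-x\|/r)\,\Sigma(x')\subseteq\Sigma(x).\tag{12}$$
*Consequently, $\Sigma(x)$ and $\mathcal E(x,A)$ are continuous.*

*Proof.* Suppose that $g_j\in\mathcal P_{n_j}$ realizes $\xi_j$ in (1), for $j=1,2$. For positive integers $p_1,p_2$, the product $g_1^{p_1}g_2^{p_2}$ realizes $(p_1n_1\xi_1+p_2n_2\xi_2)/(p_1n_1+p_2n_2)$. These points are dense in the segment from $\xi_1$ to $\xi_2$, which gives convexity. The map $g\mapsto\overline{g(\bar z)}$ gives symmetry.

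For a unit vector $\omega$, the function $e^{-i\omega\cdot(z-x)}\in\mathcal P_W$ realizes $\omega/W$. If $g\in\mathcal P_n$ realizes $\xi$, then
$$\frac{d}{d\tau}\log|g(x+i\tau v)|\Big|_{\tau=0}=n\,\xi\cdot v,\tag{13}$$
so (11) gives $\|\xi\|\le2/r$.

For (12), assume $x'\ne x$, and put $\epsilon=\|x'-x\|/r$ and $b=x+(x'-x)/\epsilon\in K$. By convexity, $\phi(z)=(1-\epsilon)z+\epsilon b$ maps $K$ into $K$ and $\Omega$ into $\Omega$. It also maps $x$ to $x'$. If $g$ realizes $\xi$ at $x'$, then $g\circ\phi$ realizes $(1-\epsilon)\xi$ at $x$. $\square$

### Proof of Proposition 4.3

The idea is to convert a function that grows quickly in an imaginary direction into a peak function with a large frequency.

Let $x\in K_r$, let $v$ be a real unit vector, and let $t>0$ be so small that $\epsilon=(32t/r^3)^{1/4}\le\frac12$. Note that $t\le\epsilon r/32$. We show that every $g\in\mathcal P_n$ satisfies
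$$\log|g(x+itv)|\le\frac{1+\epsilon W^2}{1-\epsilon}\,n\,t\,h(x,v).\tag{14}$$
Let $\lambda>0$ be any number with $\log|g(x+itv)|>nt\lambda$. If there is none, (14) is trivial.

**Finding a peak.** Define
$$G(z)=g(z)\,e^{-\epsilon n(z-x)\cdot(z-x)}\in\mathcal P_{n'},\qquad n'=n(1+\epsilon W^2).$$
Let $K'=(1-\epsilon)K+\epsilon(x+\frac r2\mathcal B)$. This compact set contains $x$ and lies in $K_{\epsilon r/2}$. Let $(y,\tau)$ maximize
$$|G(y+i\tau v)|\,e^{-n\tau\lambda}\qquad\text{over }K'\times[0,t].$$
This quantity exceeds one at $(x,t)$ and is at most one when $\tau=0$. Hence the maximizer has $\tau>0$, and
$$|G(y+i\tau v)|>1,\qquad\partial_\tau\log|G(y+i\tau v)|\ge n\lambda.\tag{15}$$

**Locating the peak.** By (15), and by (11) with $a=\epsilon r/2$,
$$0<\log|G(y+i\tau v)|\le\frac{4nt}{\epsilon r}-\epsilon n\|y-x\|^2+\epsilon nt^2 .$$
Therefore $\|y-x\|^2\le\epsilon^2r^2/8+t^2\le(\epsilon r/2)^2$.

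**Moving the peak to $x$.** Put $b=x+(y-x+i\tau v)/\epsilon$. Then $\operatorname{Re}b\in x+\frac r2\mathcal B$ and $\|b-x\|\le r$, so $b\in\Omega$. The map $\phi(z)=(1-\epsilon)z+\epsilon b$ satisfies
$$\phi(\Omega)\subseteq\Omega,\qquad\phi(K)\subseteq K'+i\tau v,\qquad\phi(x)=y+i\tau v.$$

Let $\psi=(G\circ\phi)/G(y+i\tau v)$. The choice of $y$ gives $\|\psi\|_K\le1$, and (15) gives $\|\psi\|_\Omega\le e^{n'}$. So $\psi\in\mathcal P_{n'}$ and $\psi(x)=1$. Since $|\psi|$ attains its maximum over $K$ at the interior point $x$, the gradient $\nabla\psi(x)$ is purely imaginary. Thus $\psi$ realizes some $\xi\in\Sigma(x)$. By (13) and (15),
$$n'h(x,v)\ge n'\,\xi\cdot v=(1-\epsilon)\,\partial_\tau\log|G(y+i\tau v)|\ge(1-\epsilon)n\lambda .$$
Taking the supremum over $\lambda$ proves (14).

For a general small $\zeta$, apply (14) at the point $x+(\operatorname{Re}\zeta)v\in K_{r/2}$, with $r/2$ in place of $r$ and with direction $\pm v$. By (12),
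$$h(x+(\operatorname{Re}\zeta)v,v)\le h(x,v)/(1-|\zeta|/r).$$
Finally, $W^{-1}\le h(x,v)\le2/r$ for unit $v$. Rescaling $v$ so that $h(x,v)=1$ therefore changes only $C$ and $t_0$. $\square$

## Appendix C. Proof of Corollary 2.2

If $\Sigma(x)=S\mathcal B$ with $S$ positive definite, the feasible matrices in (3) are $U=SV$ with $\|V\|_{\mathrm{op}}\le1$. Hence
$$\mathcal E(x,A)=\mathrm{Tr}\big[(SA^{-1}S)^{1/2}\big].\tag{16}$$
Taking $S=I$ gives the first row of the table.

For the $\ell_1$ norm, $\Sigma(x)$ is the cube. The constraint then says that each row of $U$ has norm at most one. Maximizing row by row gives the second row of the table.

For the Gevrey class, $s_T$ solves $\sup_{k\ge1}s^k/(k!)^\alpha=\sqrt T$. By Stirling's formula, the logarithm of the left side is asymptotic to $\alpha s^{1/\alpha}$. This gives the stated bandwidth.

**The ball.** We use the inscribed ellipse method of Sarantopoulos (see [12]). Normalize $v$ so that
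$$v^\top(I-xx^\top)^{-1}v=\max_{y\in\mathcal B}\frac{(y\cdot v)^2}{1-(y\cdot x)^2}=1.$$
Let $z(\zeta)=x\cos\zeta+v\sin\zeta$. For each $y\in\mathcal B$ we can write $y\cdot z(\zeta)=a\cos(\zeta-\zeta_0)$ with $0\le a\le1$ and $\zeta_0$ real. So $z$ maps $\mathbb R$ into $K$, and it maps the strip $|\operatorname{Im}\zeta|<\log\rho$ into $\Omega$. For $g\in\mathcal P_n$ and small $t>0$, the three-lines theorem gives $\log|g(z(it))|\le nt/\log\rho$. Since $z'(0)=v$, (13) yields $h(x,v)\le1/\log\rho$.

Conversely, for $y\in\mathcal B$ and a positive integer $p$, the Chebyshev polynomial $\cos(p\arccos(y\cdot z))$ lies in $\mathcal P_{p\log\rho}$. Apply (14) to it, let $p\to\infty$, and then let $t\to0$. This gives
$$\frac{|y\cdot v|}{\sqrt{1-(y\cdot x)^2}}\le h(x,v)\log\rho .$$
So $h(x,v)=1/\log\rho$, and $\Sigma(x)=(I-xx^\top)^{-1/2}\mathcal B/\log\rho$. Formula (16) gives the third row.

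**The cube.** Write $x_j=\cos\vartheta_j$ with $\vartheta_j\in(0,\pi)$, and put $b_j=\sin\vartheta_j\log\rho_j$. Suppose that $|v_j|\le b_j$ for all $j$. The curve $z_j(\zeta)=\cos(\vartheta_j-\zeta v_j/\sin\vartheta_j)$ has $z(0)=x$ and $z'(0)=v$. It maps $\mathbb R$ into $K$ and the strip $|\operatorname{Im}\zeta|<1$ into $\Omega$. As before, $h(x,v)\le1$. Chebyshev polynomials in a single coordinate give the matching lower bound, so $h(x,v)=\max_j|v_j|/b_j$. Equivalently, $\Sigma(x)=\{\xi:\sum_jb_j|\xi_j|\le1\}$.

When $A$ is diagonal, averaging $U$ over conjugation by diagonal sign matrices preserves both the constraint and the objective in (3). We may thus take $U$ diagonal, and the constraint becomes $\sum_jb_j^2U_{jj}^2\le1$. The Cauchy–Schwarz inequality gives the last row. $\square$

## Appendix D. Proof of Theorem 2.4

**Part 1.** By Pinsker's inequality, the laws of the data under $f$ and $\tilde f$ differ in total variation by at most $\frac12\sqrt T\|f-\tilde f\|_K$. So $r_T$ is continuous on $\mathcal H$ for each $T$. For each integer $n\ge2$, the set
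$$
\mathcal C_n=\Big\{f\text{ regular}:\ r_T(f)\,T/s_T^2\le\tfrac12\mathcal E(f)^2-\tfrac1n\ \text{ for all }T\ge n\Big\}
$$
is therefore relatively closed in the open set of regular functions. It contains no ball, by the lower bound of Theorem 2.1 and the continuity of $\mathcal E$. Hence it is nowhere dense. The set in the theorem is $\bigcup_n\mathcal C_n$, which is meagre.

**Part 2.** Let the ball have center $f_0$ and radius $\delta$. For $a$ in a small fixed Euclidean ball $B$ about $x_{f_0}$, the function $f_a(x)=f_0(x)-\nabla f_0(a)\cdot x$ is within $\delta/2$ of $f_0$. Its minimizer is $a$, by the proof of Proposition A.1. Put $b=c_1\log T$ and
$$g_a(x)=b\,(x-a)_1\prod_j\operatorname{sinc}^2\big(b\,(x-a)_j\big).$$
Choose $c_1>0$ so small that $\|g_a\|_\Omega\le T^{1/4}$ for large $T$.

For each $x$ we have $\int g_a(x)^2\,da=O(b^{-d})$. The law of the queries does not depend on the objective. Averaging over $B$ therefore yields a point $a\in B$ with
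$$\mathbb E\sum_{t<T}g_a(x_t)^2\le CTb^{-d}.$$

Let $\theta^2=b^d/(4CT)$. For large $T$, both objectives $f_a\pm\theta g_a$ lie in the $\delta$-ball. Their data laws have Kullback–Leibler divergence at most $\frac12$, and hence total variation distance at most $\frac12$.

Their minimizers are $a\mp\theta b\,(\nabla^2f_0(a)+o(1))^{-1}e_1$, which are at distance of order $\theta b$. By the quadratic growth in Proposition A.1, the two regrets at any point of $K$ sum to at least $c\,\theta^2b^2$. Le Cam's two-point argument now shows that one of the two objectives has expected regret at least
$$c\,\theta^2b^2/4\ge c'(\log T)^{d+2}/T.\qquad\square$$
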